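# Memory and Precision Are Polynomially Equivalent in Goal POMDPs with a Bounded Hidden Component

Claude

*Autonomous unpublished manuscript*

## Abstract

Even when most of the state of a goal POMDP is observable, general bounds on the size of a good policy grow polynomially with the horizon, which can be exponential in the size of the model. We remove this dependence for policies that tolerate small errors in the probabilities. Let $R_\delta$ be the best expected cost that can be guaranteed when an adversary may change the odds of all random outcomes, including the policy's own random choices, by a factor $1+\delta$ in every step. Suppose that costs are positive and that at most $k$ states are possible at any time. We prove that some stochastic finite-state controller with $(n/\delta)^{O(k)}$ nodes costs at most $(1+\delta)R_\delta$ in the unperturbed model, where $n$ is the bit size of the model plus its number of belief supports. The converse, that small controllers tolerate such errors, is essentially classical. For fixed $k$, the memory and the precision needed for near-optimal behavior are therefore polynomially equivalent. For fixed $k$ the controller can also be computed in quasi-polynomial time. The time is polynomial if turn-based stochastic games have a fully polynomial additive approximation scheme.

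## Introduction

Warnquist, Kvarnström, and Doherty (2013) study goal POMDPs with mixed observability (Ong et al. 2010), where solvers are slowed down by the number of steps to the goal. They pack deterministic moves into macro actions, and they treat an action as the same wherever its probabilities fall into the same coarse intervals. Their guarantee concerns solvability and says nothing about cost. They leave noisy moves and discounting open.

Behind this work lies a general question. *If the hidden component is small, can a good policy be represented and found at a price that hardly depends on the distance to the goal?*

Let $k$ bound the number of states that are possible at once. Let $\Lambda$ bound the expected cost of acting safely at random, so that $\Lambda$ plays the role of the horizon. For $k=1$, linear programming answers the question. For larger fixed $k$, grid and covering arguments give bounds polynomial in the horizon (Lovejoy 1991; Hsu, Lee, and Rong 2007). Finite-state controllers cannot avoid this in general. With $k=2$ and a very weak sensor, they need $\Lambda^{\Omega(1)}$ nodes (Hellman and Cover 1970).

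The good policies in that example fail when the probabilities are slightly perturbed. We show that such sensitivity is the only obstacle. Write $V_m$ for the best cost of a stochastic controller with $m$ nodes, and $R_\delta$ for the best cost that any policy guarantees under $\delta$-perturbations. Our main result is that, for $0<\delta\le1$,

$$V_m\le(1+\delta)R_\delta\qquad\text{for}\qquad m=N\Big(|\mathcal A|+\big(k\log\Lambda\,/\,\delta\big)^{O(k)}\Big),$$

where $N$ is the number of belief supports and $\mathcal A$ is the set of actions. Nothing is assumed about the sensors, about mixing, or about determinism of either component of the state. In the other direction, $R_\delta\le(1+\delta)^{mk}V_m$ for all $m$.

The proof turns the planning problem into a fully observable game. This gives an algorithm that is quasi-polynomial for fixed $k$. The algorithm also comes within a factor $1+\varepsilon$ of $V_m$, in time quasi-polynomial in the model size, $m$ and $1/\varepsilon$. Examples show that tolerance, randomization and an exponent linear in $k$ are all needed in the main result.

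## Problem Formulation

A goal POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal Z$. Performing $a$ in a non-goal state $s$ costs $c(s,a)>0$. It yields observation $z$ and next state $s'$ with probability $P(z,s'\mid s,a)$. A run stops in a goal state. We scale the costs so that $c\ge1$, and we assume that the initial belief $b_0$ has no mass on goal states. The model is given explicitly, with rational numbers in binary.

**Supports.** Let $U_0$ be the support of $b_0$. For a set $U$ of states, let $U^{a,z}$ be the set of non-goal states $s'$ with $P(z,s'\mid s,a)>0$ for some $s\in U$. The *supports* are the nonempty sets obtained from $U_0$ by repeating this operation.

Let $N$ be the number of supports, $k$ their largest size, and $n$ the bit size of the model plus $N$. If the fully observable variables have $X$ joint values and the other variables have $h$, then $k\le h$ and $N\le2^hX$.

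**Representation.** A *policy* is a countable set of nodes. Node $v$ has a support $U_v$ and an action $a_v$, and the initial node $v_0$ has support $U_0$. After observation $z$, the next node is drawn from a distribution that depends only on $v$ and $z$, over nodes with support $U_v^{a_v,z}$. This covers policies that depend on the whole history. A *controller* is a policy with finitely many nodes.

A *configuration* is a pair $(v,s)$ with $s\in U_v$. If $v$ is reachable from $v_0$, then by induction every configuration $(v,s)$ is reached with positive probability. The *outcome* of a step consists of $z$, $s'$ and, unless the run stops, the next node.

**Definition 1 (Perturbed Cost).** Before each step, a *$\delta$-adversary* sees the whole run so far and gives every outcome a weight in $[1,1+\delta]$. The outcome probabilities are multiplied by these weights and renormalized. Let $J_\delta(\pi)$ be the supremum over $\delta$-adversaries of the expected total cost of $\pi$. Put

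$$R_\delta=\inf_\pi J_\delta(\pi),\qquad V^*=R_0,\qquad V_m=\inf\{J_0(\pi):\pi\text{ has at most }m\text{ nodes}\}.$$

Impossible outcomes stay impossible, and deterministic actions stay deterministic. For a deterministic policy, only the model is perturbed.

**Definition 2 (Certificate).** Let $\rho_\delta(D)=D+\delta\max(D,0)$. A *$\delta$-certificate* for a policy is a function $y$ from configurations to $[0,\infty)$ such that, at every $(v,s)$,

$$\mathbb E\,\rho_\delta(D)\le0,\qquad\text{where } D=c(s,a_v)+y(v',s')-y(v,s).\tag{1}$$

The expectation is over the unperturbed outcome, and $y(v',s')=0$ when $s'$ is a goal state. We write $\alpha_v$ for the vector $y(v,\cdot)$.

**Lemma 1.** If $y$ is a $\delta$-certificate for $\pi$, then $J_\delta(\pi)\le b_0\cdot\alpha_{v_0}$. If $J_\delta(\pi)<\infty$, then on the reachable nodes the worst-case cost-to-go is a $\delta$-certificate attaining equality.

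*Proof.* The left side of (1) is the maximum of $\mathbb E[\omega D]$ over weights $\omega\in[1,1+\delta]$. So (1) says that $D$ has nonpositive mean under every perturbation. The cost paid so far plus $y$ is then a nonnegative supermartingale, which proves the first claim.

For the second, the worst-case cost-to-go is finite because every configuration is reached with positive probability. It satisfies (1) because the adversary can follow any first perturbation with nearly worst continuations. □

**The fallback.** A support $U$ is *solvable* if some policy started at a node with support $U$ has finite cost from every state of $U$. An action $a$ is *safe* at $U$ if every nonempty $U^{a,z}$ is solvable. A policy of finite cost uses only safe actions.

The solvable supports are found in time polynomial in $n$ by a standard procedure (see Chatterjee et al. 2016). It repeatedly discards any $U$ with a state $s$ such that every path from $(U,s)$ to a goal uses an action with a discarded successor support. We assume from now on that $U_0$ is solvable.

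The *fallback* is the controller that always picks a safe action uniformly at random. It has at most $N|\mathcal A|$ nodes. Let $\Lambda\ge4$ be an integer that bounds its expected cost from every configuration against every $1$-adversary. Its worst-case cost-to-go is then a certificate, bounded by $\Lambda$, for every $\delta\le1$. In particular, safe actions cost at most $\Lambda$.

From every configuration of the fallback there is a path to a goal of length at most $Nk+1$. Each step of this path has perturbed probability at least $p_{\min}/(2|\mathcal A|)$, where $p_{\min}$ is the least positive value of $P$. So we can take

$$\Lambda=\big\lceil c_{\max}(Nk+1)(2|\mathcal A|/p_{\min})^{Nk+1}\big\rceil,$$

and $\log\Lambda$ is polynomial in $n$. A POMDP with positive costs and discount factor $\gamma$ is the special case in which each step stops with probability $1-\gamma$. There $\Lambda=O(c_{\max}/(1-\gamma))$ suffices.

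## Exploiting Tolerance

We begin with the easy direction. It is known in other forms (Hellman and Cover 1970; O'Cinneide 1993; Solan 2003), but we will reuse the following proof.

**Lemma 2.** Let $0=y_0<y_1<\dots<y_M$ and $\delta\ge0$. There is a concave function $\chi$ on $[0,\infty)$, with $\chi(0)=0$ and slopes in $[1,(1+\delta)^M]$, that has the following property. If $i\ge1$ and $X\ge0$ is a random variable with $\mathbb EX\le y_i$, then $\mathbb E\,\rho_\delta(\chi(X)-\chi(y_i))\le0$.

*Proof.* Give $\chi$ slope $(1+\delta)^{M-i+1}$ between $y_{i-1}$ and $y_i$, and slope $1$ after $y_M$. Let $\sigma$ be the slope just right of $y_i$, and let $D=X-y_i$. By concavity, $\chi(X)-\chi(y_i)$ is at most $\sigma D$ if $D\ge0$, and at most $(1+\delta)\sigma D$ if $D<0$. In both cases $\rho_\delta(\chi(X)-\chi(y_i))\le(1+\delta)\sigma D$. □

**Theorem 1 (Small Controllers Are Tolerant).** Every controller $\pi$ with $m$ nodes satisfies $J_\delta(\pi)\le(1+\delta)^{mk}J_0(\pi)$. Hence $R_\delta\le(1+\delta)^{mk}V_m$.

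*Proof.* Assume $J_0(\pi)<\infty$. The unperturbed cost-to-go $y$ takes at most $mk$ values. Apply Lemma 2 to these values, with $X=c+y(v',s')$. The slopes of $\chi$ are at least $1$, so $c+\chi(y(v',s'))\le\chi(X)$. Thus $\chi\circ y$ is a $\delta$-certificate. □

For the converse we will round the vectors $\alpha_v$ of a tolerant policy to a small set. First we bound their entries.

**Lemma 3.** Let $0\le\delta\le1$, $0<\kappa\le1$ and $J_\delta(\pi)<\infty$. Some policy has a $\delta$-certificate that is bounded by $10\Lambda^2/\kappa$ and satisfies $b_0\cdot\alpha_{v_0}\le(1+\kappa)J_\delta(\pi)$.

*Proof.* Let $y$ be the certificate of Lemma 1. Modify $\pi$ so that after every step it enters the fallback with probability $\eta=\kappa/(4\Lambda)$. On the fallback, use its own certificate. On the old nodes, use $y'=\min\{(1+\kappa)y,\,10\Lambda^2/\kappa\}$. Let $D$ and $D'$ be the quantities in (1) for $y$ and $y'$.

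Suppose $y'(v,s)=(1+\kappa)y(v,s)$. Without a switch to the fallback, $D'\le(1+\kappa)D-\kappa$. With a switch, $D'\le\Lambda$, because $y\ge c$. So $\mathbb E\rho_\delta(D')\le-(1-\eta)\kappa+2\eta\Lambda\le0$.

Suppose $y'(v,s)=10\Lambda^2/\kappa$. Without a switch, $D'\le\Lambda$. With a switch, $D'\le-8\Lambda^2/\kappa$. So $\mathbb E\rho_\delta(D')\le2\Lambda-8\eta\Lambda^2/\kappa=0$. □

**Rounding.** Compared with the unperturbed inequality, (1) has slack proportional to how much the value $y$ *moves* in a step. That movement can be exponentially smaller than $y$. Moreover, one coordinate of $\alpha_v$ may stand still while the others move. So the rounding error in each coordinate must be paid for by the movement of that coordinate alone.

We achieve this by deforming the whole value axis with a map close to the identity. The map is changed at random as the run proceeds.

Fix $\kappa\in(0,1/10]$ with $1/\kappa$ an integer, and an integer $L\ge1$ with $2^L\ge k$. Put

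$$w=\frac{\kappa}{3(L+1)},\quad\lambda=\frac w4,\quad K=1+\frac{2(L+1)}\lambda,\quad B=\frac{2K}w,\quad T=12L+13.$$

Let $\psi$ be the continuous function that equals $1$ on $[0,2]$, equals $0$ outside $(-1,3)$, and is linear on the two remaining intervals. A *field* $e$ is a finitely supported array of numbers $e_{j,i}\in[-K,1]$, indexed by integers $0\le j\le L$ and $i\ge1$. Define

$$\varphi_e(u)=u+\sum_{j,i}e_{j,i}\,2^j\,\psi\Big(\frac{u}{B2^j}-i\Big),\qquad F(u)=u+w\sum_{j=0}^L\operatorname{dist}(u,2^j\mathbb Z),$$

$$f_e=F\circ\varphi_e,\qquad\Phi(e)=\frac1{2k}\sum_{j,i}\max\{\exp(-\lambda e_{j,i})-1,\,0\}.$$

The map $\varphi_e$ is the deformation. The sum in $F$ is a deposit that is released when a number is rounded. The potential $\Phi$ measures how close the field is to leaving its allowed range.

Away from breakpoints, at most two bumps of each level $j$ have nonzero slope. So the slopes of $\varphi_e$ differ from $1$ by at most $2(L+1)K/B=\kappa/3$. The same bound holds for $F$. Therefore $f_e(0)=0$ and

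$$f_e(u')-f_e(u)\le(u'-u)+\kappa|u'-u|.\tag{2}$$

The *label* of a vector $\alpha\in[0,2^L]^U$ under $e$ is the vector $g$ with $g(s)=F(\lfloor\varphi_e(\alpha(s))\rfloor)$. It is nonnegative, and

$$f_e(\alpha(s))-2\le g(s)\le f_e(\alpha(s)).\tag{3}$$

**Lemma 4 (Rounding).** For every support $U$ there is a set $G_U$ of $(kL/\kappa)^{O(k)}$ nonnegative vectors, which can be listed in time $(kL/\kappa)^{O(k)}$, with the following property. Let $\alpha\in[0,2^L]^U$, and let $e$ be a field with $\Phi(e)\le2^L$. Then there is a random field $e'$, taking finitely many values, such that:

1. the label of $\alpha$ under $e'$ always lies in $G_U$;
2. $\mathbb Ef_{e'}(\alpha(s))\le f_e(\alpha(s))$ for every $s\in U$;
3. $\mathbb E\Phi(e')\le\Phi(e)+1$, and if $e=0$ then always $\Phi(e')\le1$.

*Proof.* **Clusters.** Let $Y$ consist of $0$ and the entries of $\alpha$. Split $Y$ at a largest gap between consecutive points, and recurse down to single points. The sets obtained are the *clusters*. They form a binary tree with at most $2k$ members besides the root.

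For a non-root cluster $C$, let $\operatorname{sep}(C)$ be the length of the gap at which its parent was split. Every point of $Y\setminus C$ is at distance at least $\operatorname{sep}(C)$ from $C$. The parent has diameter at most $k\operatorname{sep}(C)$. Among the numbers $1,2,4,\dots$, let

- $d(C)$ be the least one that is at least $\operatorname{diam}C$, and
- $q(C)$ be the greatest one that is at most $\max\{1,\operatorname{sep}(C)/(4B)\}$.

Write $\varphi$ for the deformation given by the current field. Call $C$ *clean* if $\varphi(\min C)$ is within $Td(C)$ of $q(C)\mathbb Z$. We visit the non-root clusters, children before parents, and apply the following step to each one that is not clean. The final field is $e'$.

**One step.** Write $d=d(C)$ and $q=q(C)=2^j$. Since $C$ is not clean, $q>2Td$ and $0\notin C$. Hence

$$\min C\ge\operatorname{sep}(C)\ge4Bq,\qquad\operatorname{diam}C\le Bq,\qquad j\le L.$$

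Let $i=\lfloor\min C/(Bq)\rfloor$. Then bump $(j,i)$ equals $1$ on $C$ and $0$ on $Y\setminus C$. In particular, different clusters use different bumps.

Let $u=d\lfloor\varphi(\min C)/d\rfloor$. Each $x\in C$ has $\varphi(x)=u+o_x$ with $0\le o_x\le3d$. Write $u=u^-+\theta q$ with $u^-\in q\mathbb Z$ and $0\le\theta<1$. The distance from $u$ to $q\mathbb Z$ is

$$r=q\min(\theta,1-\theta)\ge(T-1)d=12(L+1)d.$$

Draw a bit $\xi$ and add $\xi-\theta$ to $e_{j,i}$. If $e_{j,i}>0$, take $\xi=0$. Otherwise take $\xi=1$ with probability

$$\theta'=\frac{1-\exp(-\lambda\theta)}{1-\exp(-\lambda)}.$$

This moves $\varphi(x)$ to $u^-+\xi q+o_x$ for all $x\in C$, and leaves the rest of $Y$ fixed. So $C$ becomes clean. The shift is a multiple of $d$. Every descendant $C'$ has $\operatorname{sep}(C')\le\operatorname{diam}C$, so $q(C')$ divides $d$, and $C'$ stays clean.

The array remains a field. Indeed, $\Phi(e)\le2^L$ gives $\exp(-\lambda e_{j,i})\le2^{2L+2}$, so every coefficient starts at $1-K$ or above. Each coefficient changes at most once and by less than $1$, and positive coefficients do not increase.

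**Property 2.** Let $\Psi(x)=F(x)-x$. Suppose first that $\xi=1$ had probability $\theta$, so that $\bar u=u^-+\xi q$ had mean $u$.

The terms of $\Psi$ of level at most $j$ vanish at $\bar u$, while the term of level $j$ equals $wr$ at $u$. The terms of higher level are affine on $[u^-,u^-+q]$. Thus $\mathbb E\Psi(\bar u)\le\Psi(u)-wr$. Since $\Psi$ is $w(L+1)$-Lipschitz, every $x\in C$ would satisfy

$$\mathbb EF(\bar u+o_x)\le F(u+o_x)-wr+6w(L+1)d\le F(u+o_x)-wr/2.$$

Now consider the true probability of $\xi=1$. If it is $0$, the left side is only smaller, since $F$ is increasing.

Otherwise it is $\theta'$. As a function of $\theta$, the difference $\theta'-\theta$ vanishes at $0$ and $1$ and has derivative in $[-\lambda,\lambda]$. So $\theta'-\theta\le\lambda r/q$. The two possible values of $F(\bar u+o_x)$ differ by at most $2q$, so the bias adds at most $2\lambda r=wr/2$. Hence no step increases the expectation of $F\circ\varphi$ at any point of $Y$.

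**Property 3.** If $e_{j,i}\le0$, the choice of $\theta'$ gives $\mathbb E\exp(-\lambda(\xi-\theta))=1$. The new summand of $\Phi$ therefore has expectation at most $\exp(-\lambda e_{j,i})$, which is the old summand plus $1$. If $e_{j,i}\ge0$, the new summand is always at most $\exp(\lambda)-1\le1$. There are at most $2k$ steps, so both claims follow.

**Property 1.** At the end, every non-root cluster is clean. Choose an anchor $A(C)\in q(C)\mathbb Z$ within $Td(C)$ of $\varphi(\min C)$, and give the root the anchor $0$.

Let $C^+$ be the parent of $C$. Separations do not decrease toward the root, so $A(C^+)$ is also a multiple of $q(C)$. Using $\operatorname{sep}(C)\le8Bq(C)$, we get

$$|A(C)-A(C^+)|\le(2T+2)\,d(C^+)\le32(T+1)kB\,q(C).$$

For a leaf $\{x\}$, the integer $\lfloor\varphi(x)\rfloor$ is within $T$ of its anchor. The label is therefore determined by:

- the tree and the assignment of states to its leaves;
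- at most $2k$ numbers $q(C)\in\{1,2,4,\dots,2^L\}$;
- at most $2k$ integers $(A(C)-A(C^+))/q(C)$, each of absolute value at most $32(T+1)kB$;
- at most $k$ integers in $[-T,T]$.

Let $G_U$ be the set of nonnegative vectors obtained from such data. Since $B$ and $T$ are polynomial in $L/\kappa$, it has the stated size. □

From here on fix $0<\delta\le1$. Since $R_\delta$ is monotone in $\delta$, we may replace $\delta$ by $1/\lceil1/\delta\rceil$. Put $\kappa=\delta/10$, and multiply all costs and $\Lambda$ by $3/\kappa$. Now $c\ge3/\kappa$, so errors of a few units per step are affordable. Let $L$ be the least integer with $2^L\ge\max\{k,10\Lambda^2/\kappa\}$.

The field holds too much information to be stored in a small controller. The next definition lets us forget it.

**Definition 3 (Positions, Moves and Risk Bounds).** A *position* is a pair $(U,g)$ with $U$ solvable and $g\in G_U$. A *move* at $(U,g)$ consists of a safe action $a$ and, for each nonempty $U^{a,z}$, a distribution $\mu_z$ on the positions with that support. For all $s\in U$ it must satisfy

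$$g(s)\ge(1-2\kappa)c(s,a)+1+\sum_z\sum_{s'\in U^{a,z}}P(z,s'\mid s,a)\,\mathbb E_{\mu_z}[g'(s')].\tag{4}$$

A *risk bound* is a function $\ell$ from positions to $[0,1]$ such that every position with $\ell(U,g)<1$ has a move with

$$(1-1/\Lambda)\,\mathbb E_{\mu_z}[\ell]\le\ell(U,g)\quad\text{for each of its distributions }\mu_z.\tag{5}$$

One can read $g$ as a promise about the remaining cost, and $\ell$ as the risk of having to abandon that promise.

**Lemma 5.** Let $\ell$ be a risk bound with $\ell(U_0,g_0)\le1/\Lambda$. Its moves define a controller of cost at most $(b_0\cdot g_0+1)/(1-2\kappa)$, whose nodes are positions and fallback nodes.

*Proof.* Start at $(U_0,g_0)$. At a position with $\ell<1$, play its move. Redirect every transition to a position with $\ell=1$ to a fallback node with the same support.

Let $y=g(s)+\Lambda\ell(U,g)$ on positions, and let $y$ be the fallback's certificate on its nodes. That certificate is at most $\Lambda$, so redirecting does not increase $y$. By (5), $\Lambda\mathbb E_{\mu_z}[\ell]\le\Lambda\ell(U,g)+1$ for every $z$. Together with (4), this shows that $y/(1-2\kappa)$ is a $0$-certificate. □

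**Lemma 6.** There are a risk bound $\ell$ and a position $(U_0,g_0)$ with

$$b_0\cdot g_0\le(1+\kappa)^3R_\delta,\qquad\ell(U_0,g_0)\le\frac1{12\Lambda}.$$

The values of $\ell$ are positive multiples of $2^{-L}$, and (5) holds even with $\mathbb E_{\mu_z}[\ell]$ increased by $2^{-L}$.

*Proof.* Apply Lemma 3 to a policy with $J_\delta\le(1+\kappa)R_\delta$. This gives a policy with a $\delta$-certificate $y\le2^L$ and $b_0\cdot\alpha_{v_0}\le(1+\kappa)^2R_\delta$.

Say that a node $v$ and a field $e$ *realize* the position $(U_v,g)$ if $g$ is the label of $\alpha_v$ under $e$. Put

$$\ell(U,g)=\min\Big(\{1\}\cup\big\{2^{-L}(\lfloor\Phi(e)\rfloor+3\Lambda):(v,e)\text{ realizes }(U,g)\big\}\Big).$$

Suppose $\ell(U,g)<1$, and let $(v,e)$ attain the minimum. Then $\Phi(e)\le2^L$. We define a move with action $a_v$. After observation $z$, draw $v'$ as the policy does. Then draw $e'$ by applying Lemma 4 to $\alpha_{v'}$ and $e$. Go to the position realized by $(v',e')$.

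To check (4), fix $s$ and an outcome $(z,s',v')$. Put $\Delta=y(v',s')-y(v,s)=D-c$. By (3), Property 2 and (2),

$$\mathbb E[g'(s')]-g(s)\le f_e(y(v',s'))-f_e(y(v,s))+2\le\Delta+\kappa|\Delta|+2.$$

This also holds for a goal outcome, with $g'(s')=0$. Since $|\Delta|\le|D|+c$ and $\kappa c\ge3$,

$$(1-2\kappa)c+1+\mathbb E[g'(s')]-g(s)\le D+\kappa|D|\le(1-\kappa)\rho_\delta(D).$$

The last inequality uses $2\kappa\le(1-\kappa)\delta$. Averaging over outcomes and applying (1) gives (4).

To check (5), note that Property 3 gives $\mathbb E_{\mu_z}[\ell]\le\ell(U,g)+2\cdot2^{-L}$. Since $\ell(U,g)\ge3\Lambda2^{-L}$,

$$(1-1/\Lambda)\big(\ell(U,g)+3\cdot2^{-L}\big)\le\ell(U,g).$$

This is (5) with the stated margin.

Finally, apply Lemma 4 to $\alpha_{v_0}$ and the zero field. By Property 2, (2) and (3), some outcome has a label $g_0$ with $b_0\cdot g_0\le(1+\kappa)\,b_0\cdot\alpha_{v_0}$. By Property 3, $\ell(U_0,g_0)\le2^{-L}(1+3\Lambda)\le1/(12\Lambda)$. □

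**Theorem 2 (Tolerant Policies Can Be Compressed).** Let $0<\delta\le1$. Every solvable goal POMDP with positive costs has a stochastic controller with at most

$$N\Big(|\mathcal A|+\big(k\log\Lambda\,/\,\delta\big)^{O(k)}\Big)$$

nodes whose unperturbed cost is at most $(1+\delta)R_\delta$. In particular, $(n/\delta)^{O(k)}$ nodes suffice.

*Proof.* Combine Lemmas 5 and 6. After scaling, $1\le\kappa R_\delta$. So the cost is at most

$$\frac{(1+\kappa)^3+\kappa}{1-2\kappa}R_\delta\le(1+10\kappa)R_\delta.$$

In terms of the unscaled $\Lambda$, we have $L=O(\log(k\Lambda/\delta))$. The number of nodes now follows from Lemma 4. □

Let $\operatorname{mem}(\varepsilon)$ be the least $m$ with $V_m\le(1+\varepsilon)V^*$. Let $\operatorname{prec}(\varepsilon)$ be the least positive integer $d$ with $R_{1/d}\le(1+\varepsilon)V^*$.

**Corollary 1 (Equivalence).** For every solvable goal POMDP with positive costs and every $0<\varepsilon\le1$,

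$$\operatorname{prec}(3\varepsilon)\le\Big\lceil\frac{2k\operatorname{mem}(\varepsilon)}\varepsilon\Big\rceil,\qquad\operatorname{mem}(3\varepsilon)\le\Big(\frac{n\operatorname{prec}(\varepsilon)}\varepsilon\Big)^{O(k)}.$$

*Proof.* Use Theorem 1 with $\delta\le\varepsilon/(2k\operatorname{mem}(\varepsilon))$, and Theorem 2 with $\delta=\varepsilon/\operatorname{prec}(\varepsilon)$. Each loses a factor of at most $1+\varepsilon$, and $(1+\varepsilon)^2\le1+3\varepsilon$. □

## Computing the Controller

Positions and moves depend only on the model and on $\delta$. So it remains to find a good risk bound. Let $M=(n/\delta)^{O(k)}$, with $M\ge2$, bound the number of positions. A risk bound may need exponentially fine values, but we can move them into a small fixed set.

**Lemma 7.** In time $(ML)^{O(\log M)}$ one can list a set $\Xi$ of rationals with the following property. For any set of at most $M$ multiples of $2^{-L}$ in $(0,1]$, some concave $\chi$ with $\chi(0)=0$ and slopes in $[1,2]$ maps the set into $\Xi$.

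*Proof.* Let $h=\lceil\log_2M\rceil+1$, $\tau=1/(4Mh)$ and $\sigma=(1+\tau)^h$. Then $\sigma^{2M}\le2$. Write the given numbers as $y_1<y_2<\cdots$, with $y_0=0$. Give the $i$th gap the weight $\sigma^{2(M-i)+1}(y_i-y_{i-1})$.

Take an interval starting at $0$ whose length is the total weight, rounded to a power of $1+\tau$. Divide it between the first and second halves of the list of gaps, in the ratio of their weights, again rounded to a power of $1+\tau$. Recurse until each gap has its own interval. Let $\chi$ map each gap linearly onto its interval, and continue with slope $1$.

Each interval is affected by at most $h$ roundings, so its length is within a factor $\sigma$ of its weight. The $i$th slope thus lies in $[\sigma^{2(M-i)},\sigma^{2(M-i)+2}]$. Hence the slopes are nonincreasing and lie in $[1,2]$.

Every rounded quantity lies in $[2^{-L-1},2^{L+1}]$, so it has $O(L/\tau)$ possible rounded values. An endpoint is determined by at most $h$ such values and at most $h$ binary choices. Let $\Xi$ consist of all endpoints so described. □

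**Theorem 3 (Algorithm).** Given a solvable goal POMDP with positive costs and $0<\delta\le1$, a controller with $(n/\delta)^{O(k)}$ nodes and unperturbed cost at most $(1+\delta)R_\delta$ can be computed deterministically in time

$$\exp\big(O(k^2\log^2(n/\delta))\big).$$

*Proof.* Let $\ell$ be the risk bound of Lemma 6, and take $\chi$ from Lemma 7 for its values. By concavity and $\chi(0)=0$,

$$(1-1/\Lambda)\,\mathbb E[\chi(\ell)]\le\chi\big((1-1/\Lambda)\,\mathbb E[\ell]\big).$$

So $\hat\ell=\min(1,\chi\circ\ell)$ is a risk bound. It is at most $2\ell$, and its values lie in $\Xi'=(\Xi\cap[0,1])\cup\{0,1\}$.

The algorithm starts from the zero function. While some position has value below $1$ and no move satisfying (5), it raises that value to the next element of $\Xi'$. The test is one linear program per action, since (4) and (5) are linear in the distributions $\mu_z$.

The current function never exceeds $\hat\ell$, because wherever the two are equal the move of $\hat\ell$ passes the test. After at most $M|\Xi'|$ raises we therefore have a risk bound that is at most $2\ell$. Among the positions $(U_0,g)$ with risk at most $1/\Lambda$, choose one that minimizes $b_0\cdot g$, and apply Lemma 5. The position $(U_0,g_0)$ is a candidate, so the cost is bounded as in Theorem 2. □

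For fixed $k$, the only superpolynomial part of this algorithm is the search through $\Xi'$. It can be replaced by a solver for fully observable games. Consider the following hypothesis.

**(G)** The value of a turn-based stochastic reachability game, with rational probabilities in binary, can be approximated within additive error $\varepsilon$ in time polynomial in its size and $1/\varepsilon$.

A recent preprint (arXiv:2612.28612) announces polynomial-time approximation for the larger class of concurrent games. We have not verified that work, so we keep (G) as a hypothesis.

**Theorem 4 (Conditional Polynomial Time).** If (G) holds, the task of Theorem 3 can be solved in time $(n/\delta)^{O(k^2)}$.

*Proof.* **Two observations.** If $|\mathcal Z|>2$, replace each step by $h=\lceil\log_2|\mathcal Z|\rceil$ forced steps, each of the original cost. They reveal $z$ bit by bit, and the next state is drawn in the last one. The intermediate states record $s$, $a$ and the bits revealed so far.

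This preserves $k$, increases $n$ polynomially, and multiplies total costs by $h$. A $\delta/(4h)$-adversary in the new model induces a $\delta$-adversary in the old one, since $(1+\delta/(4h))^{2h}\le1+\delta$. A controller for the new model gives one for the old by composing its transitions. So we may assume $|\mathcal Z|\le2$.

**A short list of moves.** At a given position, the moves with a given action form a polytope. Apart from nonnegativity, it has at most $k+2$ constraints. Its vertices can therefore be listed in time $M^{O(k)}\operatorname{poly}(n)$. Call a move *listed* if it mixes three vertices with unnormalized weights that are powers of $1+1/M$ in $[2^{-L}/3,\,4]$.

Take $\ell$ from Lemma 6. Condition (5) depends on a move through at most two linear forms. By Carathéodory's theorem, each move of $\ell$ may therefore be taken to be a mixture of three vertices. Add $2^{-L}/3$ to each of the three weights and renormalize. By the margin in Lemma 6, (5) still holds.

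Now round the three unnormalized weights up to powers of $1+1/M$. This perturbs the odds by a factor of at most $1+1/M$. Apply Lemma 2, with parameter $1/M$, to the values of $\ell$. Let $X$ be the next value of $\ell$ with probability $1-1/\Lambda$, and $0$ otherwise. The lemma shows that $\min(1,\chi\circ\ell)\le3\ell$ is a risk bound that uses only listed moves.

**The game.** At a position, the minimizer either resigns or picks a listed move. The maximizer then picks one of its distributions $\mu_z$. With probability $1-1/\Lambda$ the next position is drawn from $\mu_z$, and otherwise the *round* ends. The round also ends if the move has no distribution.

Fix a positional strategy of the minimizer. The maximal probability of resignation before the round ends is then a risk bound, and it can be computed by linear programming. For the strategy given by the previous step it is at most $3\ell$, and so at most $1/(4\Lambda)$ at $(U_0,g_0)$.

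For each starting position $(U_0,g)$, repeat the rounds as follows. When a round ends, the game stops with probability $1/\Lambda$, and otherwise it restarts at $(U_0,g)$. The maximizer wins if the minimizer resigns. A positional strategy with risk $x$ at the start has value

$$\frac{x}{x+(1-x)/\Lambda}\le\Lambda x.$$

So the game for $g_0$ has value at most $1/4$. Conversely, a strategy of value at most $1/2$ has $x\le1/\Lambda$.

Such games have optimal positional strategies (Condon 1992). Fix the minimizer's choices one position at a time. At each position, use (G) with error $1/(8M)$ to estimate the value after each choice, and keep the best. In total this raises the value by at most $1/4$. For $g_0$ it therefore yields a risk of at most $1/\Lambda$. Do this for every $g$, and finish as in Theorem 3. □

**Corollary 2 (Competing with All Small Controllers).** Given a solvable goal POMDP with positive costs, an integer $m$ and $0<\varepsilon\le1$, a controller with $(nm/\varepsilon)^{O(k)}$ nodes and cost at most $(1+\varepsilon)V_m$ can be computed in time $\exp(O(k^2\log^2(nm/\varepsilon)))$. Under (G), the time is $(nm/\varepsilon)^{O(k^2)}$.

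*Proof.* Take $\delta=\varepsilon/(2(mk+1))$. By Theorem 1, $(1+\delta)R_\delta\le(1+\delta)^{mk+1}V_m\le(1+\varepsilon)V_m$. □

This applies to point-based solvers. A backup creates the cost vector of one new node whose successors are older nodes. Suppose a solver starts from the single-action policies and makes $b$ backups, with macro actions of length at most $l$. The cost that its $\alpha$-vectors certify is then at least $V_m$ for $m=N(|\mathcal A|+bl)$. Corollary 2 matches that cost within $1+\varepsilon$, however the beliefs and macro actions were chosen.

## Examples

Three examples show that the main features of Theorem 2 are necessary.

**Weak Sensor.** This is the example of Hellman and Cover (1970), and it shows that $R_\delta$ cannot be replaced by $V^*$. A hidden bit is uniform and never changes. A test costs $1$ and reports the bit correctly with probability $(1+\beta)/2$, where $\beta\le1/2$. A final guess costs $1$ if it is right and $\beta^{-4}$ if it is wrong.

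Majority voting gives $V^*=O(\beta^{-2}\log(1/\beta))$. A $4\beta$-adversary can make the test uninformative, so $R_{4\beta}\ge\beta^{-4}/2$. By Theorem 1, $V_m\ge\beta^{-4}/6$ for all $m\le1/(8\beta)$. Since $\Lambda=O(\beta^{-4})$, a constant-factor approximation needs $\Omega(\Lambda^{1/4})$ nodes as $\beta\to0$.

**Hidden Timer.** This example shows that the controller must be stochastic. A hidden bit starts at $0$. Waiting costs $1$ and sets the bit with probability $1/H$. Trying costs $H$ and reaches the goal if the bit is set. There is only one observation.

A three-node controller that tries with probability $1/H$ after each wait has cost $O(H)$. By Theorem 1, $R_1=O(H)$. A deterministic controller with $m$ nodes and finite cost waits at most $m$ times between tries, so it costs at least $H^2/m$. It therefore needs $\Omega(H)$ nodes to reach cost $O(H)$, while $\log\Lambda=O(\log H)$.

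**Delayed Question.** This example shows that the exponent must be linear in $k$. The hidden state consists of a uniform index $I\in\{1,\dots,r\}$ and a bit $\xi$, so $k\le2r$. The step number is observable. Let $Q=\{(2j-1)/(2q):1\le j\le q\}$.

In step $i\le r$ the agent observes an independent uniform $p_i\in Q$. If $I=i$, the bit is drawn with mean $p_i$. Step $r+1$ reveals $I$. Each of these steps costs $1$. The agent then chooses $a\in Q$, pays $1+(a-\xi)^2$, and stops. Here $N$ and $\Lambda$ are $O(r)$, and the cost of a policy is $V^*+\mathbb E(a-p_I)^2$.

Let $v$ be the controller's node after step $r$, and let $u_v(i)=\mathbb E[a\mid v,I=i]$. The excess cost is at least $\mathbb E\|u_v-p\|^2/r$. If $\|u_v-p\|^2<r/(8q^2)$, then fewer than $r/2$ coordinates of $p$ are at distance $1/(2q)$ or more from $u_v$, and $u_v$ determines all the others. So each node is this close to at most $2^rq^{r/2}$ of the $q^r$ vectors $p$. Hence

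$$V_m\ge V^*+\frac1{16q^2}\qquad\text{whenever}\qquad m\le\tfrac12(q/4)^{r/2}.$$

Runs have $r+2$ steps, so $R_\delta\le(1+\delta)^{r+2}V^*$, and $V^*\le r+3$. For $\delta=(8q(r+3))^{-2}$ this gives $(1+\delta)R_\delta\le V^*+1/(32q^2)$. For fixed $r$, the guarantee of Theorem 2 therefore requires $\Omega(\delta^{-k/8})$ nodes, while $N|\mathcal A|=O(\delta^{-1/2})$.

## Related Work

Chatterjee et al. (2016) show that the optimal cost of a goal POMDP can be doubly exponential, and they approximate it with doubly exponentially many iterations. Goal-HSVI (Horák, Bošanský, and Chatterjee 2018) is a convergent point-based method. Both aim at $V^*$, which is a stronger benchmark than $R_\delta$. Against $R_\delta$, Theorem 3 takes singly exponential time with no restriction on $k$, even for exponentially small $\delta$. Deciding solvability alone is EXPTIME-complete (Chatterjee, Doyen, and Henzinger 2010). Fijalkow et al. (2026) approximate reachability probabilities over unbounded horizons when the next state is determined by the state, action and observation. We allow arbitrary dynamics but require positive costs.

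Optimizing a stochastic controller of a given size is NP-hard (Vlassis, Littman, and Barber 2012). Corollary 2 instead returns a larger controller. Kutay, Eryilmaz, and Shroff (2026) study the limits of finite memory in discounted POMDPs. Work on robust POMDPs defines worst-case values, synthesizes controllers of a chosen size, or evaluates given ones (Osogami 2015; Cubuktepe et al. 2021; Bovy et al. 2024; Kraske et al. 2026). We know of no earlier result that derives a memory bound polylogarithmic in the horizon from robustness.

Several ingredients come from elsewhere. Our adversary is a version of the source of Santha and Vazirani (1986). Using promised payoff vectors as states goes back to Abreu, Pearce, and Stacchetti (1990). Replacing slow drift by rare random jumps is the idea of Morris's (1978) counter, and Lemma 4 does this for $k$ interacting values at all scales at once. Lemma 7 and the raising procedure are a numerical analogue of succinct progress measures (Jurdziński and Lazić 2017). Rescaling game values to gain slack also appears in arXiv:2612.28612.

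## Discussion

The results compare the unperturbed cost of our controller with the perturbed cost of the best policy. They approximate $V^*$ efficiently only when some near-optimal policy tolerates errors that are not too small. By Theorem 1, every method that returns a small controller shares this limitation. Whether $V^*$ can always be approximated in quasi-polynomial time for fixed $k$, using another representation of policies, is not settled here.

The polynomials are large, and we make no claim of practical speed. The results also assume an explicitly listed observable component. For a factored model, $n$ includes the number of supports, which may be exponential in the number of variables.

## Conclusion

In goal POMDPs with positive costs and a bounded hidden component, near-optimal behavior has a small controller exactly when it tolerates small perturbations of the probabilities, up to polynomial factors. For tolerant policies, the horizon enters the controller size only through its logarithm. Such a controller can be found in quasi-polynomial time, and in polynomial time under (G). The results cover noisy observable moves, changing hidden variables and discounting.
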